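\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}
\newcommand{\E}{{\mathbb E}}

\begin{document}

\title{\Large\bf Exact Response of the Four-Dimensional Super Yang-Mills Integral to a Cubic Symmetry Breaking Term}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the $SU(N)$ Super Yang-Mills integral in four dimensions, whose weight is real and non-negative, and probe its $SO(4)$ symmetry with a cubic (Myers) term and no masses. We compute the partition function exactly for every $N$. It is the moment generating function of the area under a Gaussian random walk excursion of $N$ steps. At large $N$ the Airy distribution appears, and it follows that the undeformed integral violates 't Hooft scaling of connected correlators. We also compute the mean of the traceless part of $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$, defined with a cutoff on $\tr T$ which is removed at fixed $N$. A real source of relative strength $1/N$ leaves a non-zero anisotropy as $N\to\infty$. Finally we obtain, for every $N$, the coefficient of the power-law tail of the largest eigenvalue of $T$. It does not vanish at large $N$, contrary to a suggestion based on simulations. The shape of typical configurations at $N=\infty$ is not determined here.
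\end{abstract}

\section{Introduction}

Yang-Mills integrals are obtained by reducing a $D$-dimensional gauge theory to a point. In the IKKT model \cite{IKKT} the bosonic matrices $X_\mu$ describe space-time, and it was proposed in \cite{AIKKT} that their rotational symmetry breaks at large $N$. The usual order parameter is $T_{\mu\nu}=\Tr(X_\mu X_\nu)/N$, and the mechanism put forward in \cite{NV,N} relies on the phase of the fermionic integral. Vernizzi and Wheater \cite{VW} asked whether a phase is needed, or whether flat directions could be responsible. They constructed a positive weight, depending on $T$ alone, which breaks the symmetry on a critical boundary. They also named two real-action Yang-Mills integrals whose analytic solution would decide the matter: the bosonic one, for which the results of \cite{HNT} indicate no breaking, and the supersymmetric one in $D=4$. This paper is about the second.

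That integral converges \cite{AW} and its determinant is non-negative \cite{Amb1}. Its value was obtained by Moore, Nekrasov and Shatashvili \cite{MNS} (see also \cite{KNS}). Its geometry has been disputed. Krauth and Staudacher \cite{KS} found evidence for a power-law tail in the eigenvalue density, and Burda and collaborators \cite{Bur1,Bur2} observed that the configurations in the tail are one-dimensional. Ambj\o rn et al.\ \cite{Amb2} saw no anisotropy in Polyakov lines up to $N=48$, and reconciled the two observations by suggesting that the coefficient of the tail vanishes at large $N$.

A natural probe of the symmetry is the cubic term of Myers \cite{Myers}. With this use in mind, Austing and Wheater \cite{AWM} proved that it preserves convergence, and that a particular complex (null) source leaves the partition function unchanged. The model with a real source was simulated in \cite{AANN}, where a change of behaviour was seen at a coupling of order $1/N$. Tomino \cite{Tomino} solved the $D=3$ analogue at $N=2$. Localization has been applied to models with supersymmetric mass terms \cite{Ydri,Kom} (see also \cite{Martina,MM}), but the partition function can then diverge as the masses are removed \cite{AWM}. To our knowledge, for general $N$ no non-zero bosonic correlator of the massless $D=4$ integral has been computed exactly, other than those fixed by Schwinger-Dyson identities.

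In this paper we solve the massless model with an arbitrary cubic source, for every $N$. The answer is expressed by the area under a random walk excursion. We then compute the mean anisotropy of $T$ in a real source, removing an invariant cutoff at fixed $N$. It survives at large $N$ even when the source vanishes like $1/N$ relative to the action. In this sense the rotational symmetry of a Yang-Mills integral can break without a complex action. We also compute the coefficient of the tail, and find that it tends to a positive constant.

The proof uses several known ideas. We write the determinant as a Jacobian, as in the Nicolai map of \cite{AFFV}. The deformation parameter $\epsilon$ and the use of Cauchy's determinant come from \cite{MNS}. Gaussian averages over stability chambers, and the associated boundary terms, are familiar from supersymmetric quantum mechanics \cite{HKY,Pioline}. The expansion around separated blocks goes back to \cite{AIKKT,AW}. The main work is to control the flat directions, because here they do produce boundary terms.

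The paper is organized as follows. In Section \ref{model} we define the model, state the results and check them in the simple case $N=2$. Section \ref{flat} contains the estimates along the flat directions. In Section \ref{part} we compute the partition function, and in Section \ref{aniso} the tail and the anisotropy. Section \ref{concl} discusses what the results do and do not imply. A change of variables is worked out in the Appendix.

\section{The model}\label{model}

Let $X_1,\dots,X_4$ be traceless Hermitian $N\times N$ matrices, $N\ge2$. We write $|A|^2=\Tr A^\dagger A$ and $|X|^2=\sum_\mu|X_\mu|^2$, and $dX$ is the corresponding Lebesgue measure. Put
\begin{equation}
F_{\mu\nu}=-i[X_\mu,X_\nu],\qquad S=\frac12\sum_{\mu<\nu}\Tr F_{\mu\nu}^2,\qquad
M_\mu=\frac16\,\varepsilon_{\mu\nu\rho\sigma}\Tr X_\nu F_{\rho\sigma},
\end{equation}
so that $M_1=-i\Tr X_2[X_3,X_4]$. With $\phi=(X_1+iX_2)/\sqrt2$ and $Z=(X_3+iX_4)/\sqrt2$, the Weyl operator on pairs of traceless complex matrices is
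\begin{equation}\label{weyl}
\cD=-i\begin{pmatrix}\ad\phi&\ad Z\\-\ad Z^\dagger&\ad\phi^\dagger\end{pmatrix}
=\frac1{\sqrt2}\sum_\mu e_\mu\otimes(-i\ad X_\mu).
\end{equation}
This defines $2\times2$ matrices $e_\mu$, which are the unit quaternions: $e_1=1$, $e_2e_3=e_4$. For a vector $x$ we write $\underline x=\sum x_\mu e_\mu$. Since $\cD$ is the complex form of a quaternionic matrix, $\det\cD$ is non-negative and $SO(4)$ invariant. The partition function is
\begin{equation}\label{Z}
\cZ_N(k)=\int dX\,\det\cD\;e^{-NS+k\cdot M},
\end{equation}
and for real $k$ we denote the normalized average by $\langle\cdot\rangle_k$. The source carries no factor $N$, so its strength relative to the action is $k/N$. Let $t_1\ge\dots\ge t_4$ be the eigenvalues of $T$.

Let $\eta$ be a standard Gaussian vector in the hyperplane $\eta_1+\dots+\eta_N=0$, and let $h_j=\eta_1+\dots+\eta_j$. We define the excursion area $A_N$ by
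\begin{equation}
A_N=h_1+\dots+h_{N-1}\quad\text{conditioned on }h_1,\dots,h_{N-1}>0,\qquad \cA_N=N^{-3/2}A_N .
\end{equation}

\begin{theorem}\label{T1}
For every $N\ge2$ and $k\in\mathbb C^4$, with $k^2=\sum k_\mu^2$,
\begin{equation}\label{main}
\frac{\cZ_N(k)}{\cZ_N(0)}=\E\exp\Big(\frac{k^2}{4}\,\cA_N\Big).
\end{equation}
Thus at $k=0$ the vector $M$ has the law of $\sqrt{\cA_N/2}$ times an independent standard Gaussian vector. As $N\to\infty$ the right side of (\ref{main}) tends to $\E\,e^{k^2\cA/4}$, where $\cA$ is the area of the normalized Brownian excursion. In particular
\begin{equation}\label{cum}
\lim_{N\to\infty}\big(\langle M_1^4\rangle_0-3\langle M_1^2\rangle_0^2\big)=\frac{10-3\pi}{32}>0 .
\end{equation}
\end{theorem}

The law of $\cA$ is the Airy distribution. In a genus expansion the connected correlator (\ref{cum}) of four traces would be $O(N^{-2})$.

\begin{theorem}\label{T2}
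For every $N\ge2$ and $k\in\mathbb R^4$,
\begin{equation}\label{resp}
\lim_{\tau\to\infty}\Big\langle\Big(T_{\mu\nu}-\frac{\tr T}4\,\delta_{\mu\nu}\Big){\bf 1}_{\tr T\le\tau}\Big\rangle_k
=-\frac1{48}\Big(1-\frac1{N^2}\Big)\Big(k_\mu k_\nu-\frac{k^2}4\,\delta_{\mu\nu}\Big).
\end{equation}
The same limit is obtained with the Gaussian cutoff $e^{-\tr T/\tau}$.
\end{theorem}

A cutoff is needed in (\ref{resp}), because $\langle t_1\rangle$ diverges logarithmically. The precise statement is the following.

\begin{theorem}\label{T3}
At $k=0$ and for every $N\ge2$ one has $\langle t_2\rangle_0<\infty$ and
\begin{equation}\label{tail}
\lim_{\tau\to\infty}\tau\,{\rm Prob}(t_1>\tau)=c_N\equiv\frac3{\sqrt{2\pi}}\sum_{j=1}^{N-1}\frac1{\sqrt{j(N-j)}} .
\end{equation}
Hence $c_N\to3\sqrt{\pi/2}$ as $N\to\infty$. Conditionally on $t_1>\tau$, and as $\tau\to\infty$, $X/|X|$ converges in law to a commuting configuration with two joint eigenvalues. Their multiplicities are $j$ and $N-j$, with $j$ weighted by the terms of the sum (\ref{tail}).
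\end{theorem}

{\it In the rest of this Section, in Sections \ref{flat}--\ref{aniso} and in the Appendix we use the weight $e^{-S}$ in place of $e^{-NS}$.} One returns to (\ref{Z}) by $X\to N^{1/4}X$, $k\to N^{-3/4}k$. We write $\langle\cdot\rangle$ for the average at $k=0$, and $g_N(k)=\langle e^{k\cdot M}\rangle$, with $g_1=1$. Eq.~(\ref{main}) becomes $g_N(k)=\E\,e^{k^2A_N/4}$.

Let us first look at $N=2$, which provides a check. Write $X_\mu=x_\mu^a\sigma_a/\sqrt2$, and let $u_1,u_2,u_3$ be the eigenvalues of $x^Tx$ and $\mathsf c_1,\mathsf c_2,\mathsf c_3$ their elementary symmetric functions. Then $S=\mathsf c_2$, $\det\cD=4\mathsf c_3$ and $|M|^2=2\mathsf c_3$. The substitution $y_a=\mathsf c_3/u_a$ gives
\[
\mathsf c_3\,e^{-\mathsf c_2}\prod_{a<b}|u_a-u_b|\,du=\frac12\prod_{a<b}|y_a-y_b|\prod_a y_a^{-1/2}e^{-y_a}\,dy .
\]
So the $y_a$ are the squared singular values of a real $3\times3$ Gaussian matrix with entries of variance $1/2$, and $\mathsf c_3$ is the modulus of its determinant. It follows that $\langle|M|^{2p}\rangle=\Gamma(p+2)\Gamma(\frac{p+1}2)/\sqrt\pi$, in agreement with Theorem \ref{T1}. Moreover $TM=0$. Therefore the term of order $k^2$ in the traceless part of $\langle\Tr X_\mu X_\nu\,e^{k\cdot M}\rangle$ is $-\frac1{36}\langle\mathsf c_1\mathsf c_3\rangle(k_\mu k_\nu-k^2\delta_{\mu\nu}/4)$. Since $\langle\mathsf c_1\mathsf c_3\rangle=\sum_{a<b}\langle y_ay_b\rangle=9/2$, the coefficient is $-1/8$. Theorem \ref{T2} predicts $-N(N^2-1)/48$ in the present units, which is the same number.

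\section{Flat directions}\label{flat}

Put $E=[\phi,Z]$. The Jacobi identity gives $\Tr(F_{12}F_{34}-F_{13}F_{24}+F_{14}F_{23})=0$, and one finds
\begin{equation}\label{SE}
S=\tfrac12\big|[\phi,\phi^\dagger]+[Z,Z^\dagger]\big|^2+2|E|^2,\qquad
\Tr EZ^\dagger=\Tr\phi[Z,Z^\dagger]=\frac{iM_1-M_2}{\sqrt2}.
\end{equation}
On the space of four traceless complex matrices $(\phi,Z,s,\xi)$ consider the holomorphic top form
\begin{equation}\label{omega}
\omega=e^{-\cS}\,d\phi\,dZ\,ds\,d\xi,\qquad
\cS=\tfrac12\Tr\xi^2+2\Tr s(E+\epsilon Z)-2\epsilon\Tr\phi\xi .
\end{equation}
Each volume form is taken in an orthonormal basis. The form $\omega$ is closed. We pull it back to the space of the $X_\mu$ by the maps
\begin{equation}\label{gamma}
\gamma_{a,b}:\qquad s=E^\dagger+aZ^\dagger,\qquad \xi=[Z,Z^\dagger]+b[\phi,\phi^\dagger].
\end{equation}
At $(a,b)=(0,1)$ the Jacobian matrix of $(\xi,-s)$ with respect to $(\phi^\dagger,Z^\dagger)$ is $i\cD$. Hence, for every complex $\epsilon$,
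\begin{equation}\label{pull}
\gamma_{0,1}^*\omega\doteq\det\cD\;e^{-S+k_1M_1}\,dX,\qquad k_1=2\sqrt2\,i\epsilon .
\end{equation}
Here $\doteq$ means equality up to a constant phase independent of $\epsilon$.

In this Section and the next we fix $\epsilon>0$. We let $(a,b)$ run along the path ${\cal P}$ formed by $\{0\le a\le\epsilon,\ b=1\}$ and $\{a=\epsilon,\ b\ge1\}$. Since $\Tr\phi\xi=\Tr EZ^\dagger$ for every $b$, on this path
\begin{equation}\label{coerc}
\re\cS=\tfrac12|\xi|^2+2|E|^2+2a\epsilon|Z|^2+2a\re\Tr EZ^\dagger\ \ge\ \tfrac12|\xi|^2+|E|^2+a\epsilon|Z|^2 .
\end{equation}
All our estimates are at fixed $N$, and constants $c,C$ may depend on $N$ and on the fixed parameters. We need two elementary facts. The second bound in Lemma \ref{L1} is a homogeneous version of one in \cite{AWM}.

\begin{lemma}\label{L1}
Every Hermitian quadruple $X$ lies within $CS^{1/4}$ of a commuting Hermitian quadruple, and $|M|\le CS^{3/4}$.
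\end{lemma}

\begin{proof}
We use induction on $N$, without imposing tracelessness. By homogeneity we may assume $S\le1$. If each $X_\mu$ has a spectrum of diameter at most $N$, subtract multiples of the identity, which changes neither $S$ nor $M$. Both claims are then clear. Otherwise some $X_\mu$ has a spectral gap larger than $1$. Write $X=X'+B$, with $X'$ block diagonal and $B$ off-diagonal with respect to this gap. Then $|B|\le C$. The diagonal and off-diagonal parts of $[X_\mu,X_\nu]$ are $[X'_\mu,X'_\nu]+[B_\mu,B_\nu]$ and $[X'_\mu,B_\nu]-[X'_\nu,B_\mu]$, and both are bounded. So $S(X')\le C$. The difference $M_\mu(X)-M_\mu(X')$ is a multiple of $\varepsilon_{\mu\nu\rho\sigma}\Tr[X'_\nu,B_\rho]B_\sigma$, and is bounded too. Now apply the induction hypothesis to the two blocks of $X'$.
\end{proof}

\begin{lemma}\label{L2}
Let $f_1,\dots,f_p$ be complex semialgebraic functions on a semialgebraic set of dimension at most $p$. Then $\int|df_1\wedge\dots\wedge df_p|\le C\prod_i\sup|f_i|$, where $C$ depends only on the number of variables and on the number and degrees of the defining polynomials.
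\end{lemma}

\begin{proof}
Expanding in real and imaginary parts, we may take the $f_i$ real. By the area formula the left side is the integral of the number of preimages over a box of volume $2^p\prod\sup|f_i|$. Almost every fibre is finite, and the finite fibres in a semialgebraic family have bounded cardinality \cite{vdD}.
\end{proof}

The advantage of Lemma \ref{L2} is that only the sizes of suitable coordinates are needed, and not their derivatives. Let $\Delta(X)$ be the distance from $X$ to the set of traceless commuting configurations with at most two distinct joint eigenvalues. Let $\mathfrak m_l(X)$ be the sum of the moduli of the minors of $\cD$ obtained by deleting $l$ rows and $l$ columns, so that $\mathfrak m_0=\det\cD$.

\begin{lemma}\label{L3}
{\rm (i)} The mass of $|\gamma_{a,b}^*\omega|$ is bounded uniformly on ${\cal P}$. For $R\ge1$, the part of it where $|X|\ge R$ or $\re\cS\ge R$ is at most $CR^{-1/2}$. The same bound holds for the mass of the pull-back of $\omega$ to $\{|X|=R\}\times{\cal P}$.

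{\rm (ii)} For $\theta>0$, $l\ge0$ and $R,\delta\ge1$,
\begin{equation}\label{minor}
\int_{R\le1+|X|\le2R,\ \ 1+\Delta(X)\ge\delta}\mathfrak m_l(X)\,e^{-\theta S}\,dX\le C\,R^{3l-2}\,\delta^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Part (ii) concerns the point $(a,b)=(0,1)$, where $\re\cS=S$. Restrict to $\re\cS\le\rho$ with $\rho\ge1$, and write $A\lesssim B$ for $A\le C\rho^CB$. It is enough to prove bounds of this type with the exponential omitted, since they can then be summed over $\rho=1,2,\dots$ against $e^{-\theta\rho}$. By (\ref{SE}) and (\ref{coerc}), on both parts of the path we have $S,|s|,|\xi|,a|Z|^2\lesssim1$. On the second part also $|Z|\lesssim1$.

{\it Clusters.} Choose a traceless commuting $X^0$ with $|X-X^0|\lesssim1$, and let $(\phi_i,z_i)$ be the joint eigenvalues of $(\phi^0,Z^0)$. If $b=1$, choose an integer $0\le p\le N^2$ such that $\psi_i=\phi_i+pz_i$ satisfies $|z_i-z_j|\le2|\psi_i-\psi_j|$ for all $i,j$. This is possible because each pair excludes at most one integer. If $b>1$, take $p=0$. In both cases
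\begin{equation}\label{lip}
|z_i-z_j|\lesssim1+|\psi_i-\psi_j|.
\end{equation}
Put $\psi=\phi+pZ$, and fix $K\lesssim1$ with $K\ge1+4|\psi-\psi^0|$. Join $i$ and $j$ when $|\psi_i-\psi_j|\le K$, and call the connected components clusters.

Suppose that a union of clusters is at distance at least $d\ge K$ from the remaining points. On the boundary of the union of the discs of radius $d/2$ around its points, the resolvent of $\psi$ has norm at most $4/d$. Integrating the resolvent, we find that the corresponding spectral projector $\Pi$ satisfies
\begin{equation}\label{proj}
|\Pi|\le C,\qquad |[\Pi,A]|\le C\,|[\psi,A]|/d\quad\text{for every matrix }A .
\end{equation}
For a single cluster $I$ and $i\in I$, the same integral gives $|(\psi-\psi_i)\Pi_I|\lesssim1$. By (\ref{lip}), also $|(Z-z_i)\Pi_I|\lesssim1$.

Take a minimal spanning tree on the clusters, with edge lengths $d_e$. Removing an edge $e$ leaves two sets at distance $d_e$. Let $\Pi_e$ be the projector of one of them. By (\ref{lip}), $1+|X|$ is comparable, in the sense of $\lesssim$, to the largest $d_e$, and $1+\Delta(X)$ is $\lesssim$ the second largest. A missing edge is given length $1$ in these two statements.

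{\it Coordinates.} By (\ref{proj}) the family $(\Pi_I)$ lies in a fixed compact subset of a complex manifold $GL(N)/\prod_IGL(|I|)$. Cover this subset by finitely many bounded algebraic charts $\vartheta$, with holomorphic algebraic sections $g(\vartheta)$ such that $g^{\pm1}$ are bounded. Write $A'=g^{-1}Ag$, so that $\psi'$ is block diagonal. From $g^{-1}d\psi\,g=d\psi'+[g^{-1}dg,\psi']$ we see that the Jacobian of $(\vartheta,\psi')\mapsto\psi$ is a bounded function $J(\vartheta)$ times the determinant of $\ad\psi'$ on the off-diagonal blocks. Since $E'=[\psi',Z']$, this determinant is absorbed by passing from $Z'_{\rm off}$ to $E'_{\rm off}$:
\begin{equation}\label{chart}
d\phi\,dZ\,ds\,d\xi=\pm J(\vartheta)\,d\vartheta\,d\psi'\,dZ'_{\rm diag}\,dE'_{\rm off}\,ds'\,d\xi' .
\end{equation}
All the coordinates on the right are $\lesssim1$, except the traces of the diagonal blocks of $\psi'$ and $Z'$. We describe these by the differences $\psi_e,z_e$ of the normalized block traces across the edges. We describe the block traces of $s'$ and $\xi'$ by $s_e=\Tr\Pi_es$ and $\xi_e=\Tr\Pi_e\xi$.

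{\it Sizes.} For a bounded idempotent $\Pi$,
\[
|\Tr\Pi[A,B]|=|\Tr\Pi A(1-\Pi)B-\Tr\Pi B(1-\Pi)A|\le C\,|[\Pi,A]|\,|[\Pi,B]| .
\]
The commutators of $\psi$ with $\phi,Z,\phi^\dagger,Z^\dagger$ are $\lesssim1$. When $b>1$ we have $[\Pi_e,\phi]=0$, so the term proportional to $b$ drops out of $\xi_e$. Where $L\le1+|Z|\le2L$ we therefore have $aL^2\lesssim1$ and
\begin{equation}\label{sizes}
|\psi_e|\lesssim d_e,\qquad|\xi_e|\lesssim d_e^{-2},\qquad|z_e|\lesssim\min(d_e,L),\qquad|s_e|\lesssim d_e^{-2}+aL .
\end{equation}

Fix $p$, the chart, the tree, and dyadic ranges for $L$ and the $d_e$. Consider the set of points, each equipped with a family of spectral projectors of $\psi$ in this chart, at which the above bounds on the coordinates hold. It is semialgebraic of bounded complexity, also when $(a,b)$ varies. A matrix has finitely many spectral projectors, so attaching them does not raise the dimension. By Lemma \ref{L2} and (\ref{sizes}), the mass of (\ref{chart}) on this set is $\lesssim\prod_ed_e^{-1}$. When $a=0$ we need not fix $L$, and the mass is $\lesssim\prod_ed_e^{-2}$.

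For $1+|X|$ of order $R$, the sum of $\prod d_e^{-1}$ over the dyadic ranges of the $d_e$ and $L$ is $\lesssim R^{-1}(1+\log R)$. This proves (i). The sum of $\prod d_e^{-2}$ over the region in (\ref{minor}) is $\lesssim R^{-2}\delta^{-2}$, which proves (ii) for $l=0$. Finally, a minor times $dX$ is obtained from (\ref{chart}) by contracting $ds\,d\xi$ with $l$ constant vectors and inserting the differentials of $l$ coordinates of $(\phi^\dagger,Z^\dagger)$. The vectors remain bounded in the primed frame. Each contraction removes a coordinate whose bound is $\gtrsim R^{-2}$, and each insertion adds one whose bound is $2R$. This accounts for the factor $R^{3l}$.
\end{proof}

By Lemma \ref{L1} we have $|e^{-S+k\cdot M}|\le Ce^{-S/2}$, locally uniformly in $k$. Lemma \ref{L3} then shows that $g_N$ is entire, and by $SO(4)$ invariance it depends only on $k^2$.

\section{The partition function}\label{part}

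We now prove Theorem \ref{T1}. Apply Stokes' theorem to the product of the ball $|X|\le R$ with a finite piece of ${\cal P}$, and let $R\to\infty$. By Lemma \ref{L3}(i), the integral $I=\int\gamma_{a,b}^*\omega$ is constant along ${\cal P}$. We evaluate it at $a=\epsilon$, $b\to\infty$.

First we discard degenerate spectra. Consider the set where $|X|\le R$, $\re\cS\le R$, and the discriminant of $\phi$ has modulus at most $\delta$. Choose linear coordinates $\phi_{(1)},\phi_{(2)},\dots$ in which the discriminant is monic in $\phi_{(1)}$, of degree $N(N-1)$. Then $\phi_{(1)}$ is within $\delta^{1/N(N-1)}$ of a root $f(\phi_{(2)},\dots)$. The roots are semialgebraic, and holomorphic outside a null set, so we can replace $\phi_{(1)}$ by $\phi_{(1)}-f$ in $d\phi$. By Lemma \ref{L2} the set has mass at most $C(R)\,\delta^{1/N(N-1)}$, uniformly in $b$. In view of Lemma \ref{L3}(i), it is therefore enough to take the limit on compact sets of $(\phi,Z,s,\xi)$ on which $\phi$ has simple spectrum. The limiting integral is then absolutely convergent.

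On such a set we use the Schur decomposition $\phi=U(\Lambda+n/b)U^\dagger$, with $\Lambda={\rm diag}(\lambda_i)$ and $n$ strictly upper triangular. It is an $N!$-fold covering. In the frame $U$,
\[
\xi=[Z,Z^\dagger]+[\Lambda,n^\dagger]+[n,\Lambda^\dagger]+[n,n^\dagger]/b .
\]
The partial sums of the diagonal entries show that $|n|^2/b$ is bounded. The off-diagonal entries then show that $n$ is bounded. Hence the parametrization converges smoothly, on a bounded domain, to the one with $1/b=0$. In the limit $n\mapsto\xi_{\rm off}$ is an affine bijection. For each ordered pair $\alpha=(i,j)$, $i\ne j$, put
\[
r_\alpha=|Z_{ij}|^2,\qquad w_\alpha=\lambda_i-\lambda_j+\epsilon,\qquad y_\alpha=Z_{ij}s_{ji}=r_\alpha\bar w_\alpha .
\]
The diagonal entries of $\xi$ are $\eta_i=\sum_j(r_{ij}-r_{ji})$, and
\[
\cS=\tfrac12|\xi_{\rm off}|^2+\tfrac12|\eta|^2+2\epsilon^2|Z_{\rm diag}|^2+2\sum_\alpha w_\alpha y_\alpha-2\epsilon\,\lambda\cdot\eta .
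\]

Let $V_N$ be the volume of $U(N)/U(1)^N$ in the trace metric, and let $n_0=N(N-1)/2$. We have $d\phi\doteq\prod_{i\ne j}(\lambda_i-\lambda_j)\,dU\,d\Lambda$ and $dZ_{ij}\wedge ds_{ji}=(dZ_{ij}/Z_{ij})\wedge dy_\alpha$. The integrals over $U$, $\xi_{\rm off}$, $Z_{\rm diag}$ and the phases of the $Z_{ij}$ give $V_N$, $(2\pi)^{n_0}$, $(\pi/\epsilon)^{N-1}$ and $(2\pi)^{2n_0}$ respectively. Thus
\begin{equation}\label{ab}
I\doteq\frac{V_N}{N!}(2\pi)^{3n_0}\Big(\frac\pi\epsilon\Big)^{N-1}\int d\eta\;e^{-|\eta|^2/2}\,K_{\rm all}\Big[\prod_{i\ne j}(\lambda_i-\lambda_j)\Big].
\end{equation}
Here, for a set $G$ of ordered pairs and a polynomial $f(\lambda)$,
\begin{equation}\label{K}
K_G[f]=\int_{\mathbb C^{N-1}\times Q_G}f(\lambda)\,e^{2\epsilon\lambda\cdot\eta}\,d\Lambda\wedge\bigwedge_{\alpha\in G}e^{-2w_\alpha y_\alpha}\,dy_\alpha ,
\end{equation}
where $Q_G$ is the polyhedron of non-negative $r$ supported on $G$ with the given value of $\eta$. The label ``all'' denotes the set of all pairs.

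We may assume that no non-empty proper subset of the $\eta_i$ sums to zero. Then at every point of $Q_G$ the edges with $r_\alpha\ge c(\eta)>0$ connect all $N$ vertices. So $Q_G$ is empty if $G$ is disconnected, and otherwise it is empty or a simple polyhedron of dimension $|G|-N+1$. Moreover $\lambda\cdot\eta=\sum r_\alpha(w_\alpha-\epsilon)$, and hence the real part of the total exponent in (\ref{K}) is at most $-\sum r_\alpha(|w_\alpha|^2+\epsilon^2)$. The integrand therefore decays exponentially in both $r$ and $\lambda$.

Modulo the $d\lambda_i$ we have $w_\alpha e^{-2w_\alpha y_\alpha}dy_\alpha=-\frac12d\,e^{-2w_\alpha y_\alpha}$. In Stokes' theorem a facet $r_\beta=0$ with $\beta\neq\alpha$ contributes nothing, because $dy_\beta$ vanishes on it. This gives a rule for deleting edges,
\begin{equation}\label{delete}
K_G[w_\alpha f]=\pm\tfrac12K_{G\setminus\alpha}[f],\qquad\alpha\in G,
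\end{equation}
with a sign that does not depend on $\eta$ or $\epsilon$. On the other hand, Cauchy's formula for $\det[(\lambda_i-\lambda_j+\epsilon)^{-1}]$ reads
\begin{equation}
\prod_{i\ne j}(\lambda_i-\lambda_j)=\sum_{\sigma}{\rm sgn}(\sigma)\,\epsilon^{|G_\sigma|}\prod_{\alpha\notin G_\sigma}w_\alpha,\qquad G_\sigma=\{(i,\sigma(i)):\sigma(i)\ne i\},
\end{equation}
where $\sigma$ runs over all permutations. By (\ref{delete}) the term $\sigma$ reduces to $K_{G_\sigma}[1]$, which vanishes unless $\sigma$ is an $N$-cycle. Around an $N$-cycle we have $\sum w_\alpha=N\epsilon$. Inserting $1=\sum w_\alpha/(N\epsilon)$ deletes one more edge. We are left with a sum over the $N!$ directed paths through all the vertices, each with coefficient $\pm2^{N-1-2n_0}\epsilon^{N-1}/N$.

For the path $1\to2\to\dots\to N$ the constraint is $r_{j,j+1}=h_j$. So the polyhedron is a point if all $h_j>0$, and is empty otherwise. In the variables $w_j=w_{j,j+1}$ we have $d\Lambda\doteq N^{-1/2}\prod dw_j$, and the integral is Gaussian:
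\[
K_{\rm path}[1]\doteq N^{-1/2}\,{\bf 1}_{h>0}\prod_{j=1}^{N-1}\int2h_j\,e^{-2h_j|w|^2+2\epsilon h_j(w-\epsilon)}\,d^2w
=\frac{\pi^{N-1}}{\sqrt N}\,{\bf 1}_{h>0}\,e^{-2\epsilon^2\sum h_j}.
\]
Relabelling the vertices is a deck transformation of the Schur covering. It preserves the integrand and permutes the paths transitively, so all paths contribute equally to (\ref{ab}), signs included.

Exactly one of the $N$ cyclic shifts of $\eta$ has $h_1,\dots,h_{N-1}>0$, namely the one which starts at the minimum of $h$. Hence this event has probability $1/N$. Collecting the factors, we obtain $I\doteq z_N\,\E\,e^{-2\epsilon^2A_N}$, where
\begin{equation}\label{zN}
z_N=V_N\,(2\pi^3)^{N(N-1)/2}\,\kappa^{N-1}N^{-5/2},\qquad\kappa=2\pi^2\sqrt{2\pi}.
\end{equation}
We compare with (\ref{pull}), in which $k_1^2/4=-2\epsilon^2$. The limit $\epsilon\to0$ fixes the phase and shows that $z_N=\int\det\cD\,e^{-S}dX$. This equals $(2\pi^3)^{(N^2-1)/2}\,{\rm vol}(SU(N)/\mathbb Z_N)/N^2$, in agreement with \cite{MNS}. We conclude that $g_N(k)=\E\,e^{k^2A_N/4}$ for $k^2<0$, and for all $k$ by analyticity.

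It remains to take the large $N$ limit. We can realize $h_j$ as $\sqrt N\beta(j/N)$, with $\beta$ a standard Brownian bridge. By the cyclic shift, $\cA_N$ has the law of
\[
\frac1N\sum_{j=1}^N\beta(j/N)-\min_j\beta(j/N).
\]
This is bounded by $2\max|\beta|$, which has Gaussian tails, and it converges to $\int_0^1\beta-\min\beta$. By Vervaat's theorem \cite{Ver}, a Brownian bridge shifted cyclically to start at its minimum is a normalized excursion, so the limit is $\cA$. The fourth cumulant of $M_1$ in the normalization (\ref{Z}) is $\frac34{\rm Var}\,\cA_N$. The known values $\E\cA=\sqrt{\pi/8}$ and $\E\cA^2=5/12$ \cite{Janson} give (\ref{cum}). This ends the proof of Theorem \ref{T1}.

\section{The tail and the anisotropy}\label{aniso}

Both remaining theorems follow from an expansion at large $|X|$, with $k$ real and fixed. For $1\le j\le N-1$ put
\[
m=j(N-j),\qquad v=m/N,\qquad P={\rm diag}({\bf 1}_j,0)-(j/N){\bf 1}_N,
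\]
so that $\Tr P^2=v$. We use the coordinates
\begin{equation}\label{block}
X_\mu=U(x_\mu P+Y_\mu+B_\mu)U^\dagger,\qquad x\cdot B=0,\qquad r=|x|,\qquad\hat B=rB .
\end{equation}
Here $Y$ consists of two traceless diagonal blocks and $B$ is off-diagonal, with $6m$ real components. Let $R$ be large, let $\ell=\log R$, and consider the region
\begin{equation}\label{region}
cR\le r\le CR,\qquad|Y|\le R^{2/3},\qquad S(Y)\le\ell^2,\qquad|\hat B|\le\ell .
\end{equation}
We denote by $\cE$ any quantity of the form
\[
\cE={\cal L}(Y)/R+O\big(\ell^C(1+|Y|)^2/R^2\big),
\]
where ${\cal L}$ is linear in $Y$, with coefficients $O(\ell^C)$ that do not depend on $Y$.

We show in the Appendix that (\ref{region}) contains every $X$ of norm comparable to $R$ with $\Delta(X)\le cR^{2/3}$ and $S\le c\ell^2$. We also show there that, on $U(N)$ invariant functions,
\begin{equation}\label{jac}
dX=\frac12\sum_{j=1}^{N-1}\frac{V_N}{V_jV_{N-j}}\,v^2\,r^{-4m}\,(1+\cE)\;d^4x\,dY\,d\hat B .
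\end{equation}
Splitting the commutators as in Lemma \ref{L1}, we get
\begin{equation}\label{weight}
e^{-S+k\cdot M}=e^{-S(Y)+k\cdot M(Y)}\,e^{-|\hat B|^2/2}\,(1+k\cdot M^\times+\cE),
\end{equation}
where
\[
M^\times_\mu=\tfrac12\varepsilon_{\mu\nu\rho\sigma}x_\nu f_{\rho\sigma}=O(\ell^2/R),\qquad f_{\rho\sigma}=-i\Tr P[B_\rho,B_\sigma].
\]
The vector $M^\times$ is odd under complex conjugation of $B$. For $x$ along the first axis it equals $-r(0,f_{34},f_{42},f_{23})$. So its Gaussian covariance, denoted by a bar, is
\begin{equation}\label{cov}
\overline{M^\times_\mu M^\times_\nu}=\frac{2m}{r^2}\Big(\delta_{\mu\nu}-\frac{x_\mu x_\nu}{r^2}\Big).
\end{equation}

We turn to the determinant. On off-diagonal matrices the operator ${\cal I}=-i\ad P$ has square $-1$. The corresponding block of $\cD$ is $\underline x\otimes{\cal I}/\sqrt2$ plus a term linear in $Y$, and its determinant is $(r^2/2)^{2m}(1+\cE)$. It is coupled to the block diagonal matrices only through $B$. Eliminating it leaves the Schur complement $\cD(Y)\oplus0+O(\ell^2R^{-3})$, where the zero is the $2\times2$ block along $P$. Using $-i[B_\mu,P]=-{\cal I}B_\mu$, we find that this block of the complement is $q+R^{-3}\cE$, with
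\begin{equation}\label{q}
q=\frac1{\sqrt2\,v}\sum_{\mu,\nu}e_\mu\,\underline x^{-1}e_\nu\,f_{\mu\nu}=-\frac{\sqrt2}{vr^2}\,\underline M^\times .
\end{equation}
The second equality is immediate for $x$ along the first axis, and both sides are $SO(4)$ covariant. Expanding in minors of $\cD(Y)$, we obtain
\begin{equation}\label{detexp}
\det\cD=\Big(\frac{r^2}2\Big)^{2m}\Big[(\det q+R^{-6}\cE)\det\cD(Y)+R^{-6}{\cal R}\Big],\qquad
{\cal R}=O\Big(\ell^C\sum_{l\ge1}R^{-3l}\,\mathfrak m_l(Y)\Big).
\end{equation}

The error terms are controlled as follows. The weight and the domain of $Y$ are invariant under $U(j)\times U(N-j)$, and the blocks are traceless, so ${\cal L}(Y)$ integrates to zero. Applying (\ref{minor}) to each block, we get
\begin{equation}\label{err}
\int dY\,e^{-S(Y)+k\cdot M(Y)}\big[\cE\det\cD(Y)+{\cal R}\big]=O(\ell^CR^{-2}).
\end{equation}
In the main terms the powers $r^{\pm4m}$ cancel. After division by $z_N$, the integrals over $Y$ and $\hat B$ leave, as $R\to\infty$, a Gaussian average over $\hat B$ times the measure
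\begin{equation}\label{eff}
\frac{V_N\,v^2}{2V_jV_{N-j}}\,(2\pi^3)^m\,\frac{z_jz_{N-j}}{z_N}\,g_jg_{N-j}\,d^4x=\frac{g_jg_{N-j}}{2\kappa\sqrt v}\,d^4x .
\end{equation}
Here we used (\ref{zN}), with $z_1=V_1=1$.

\medskip\noindent{\it Proof of Theorem \ref{T3}.}
By (\ref{cov}) and (\ref{q}) we have $\overline{\det q}=12m/(v^2r^6)$. By (\ref{minor}), the part of a shell $cR\le|X|\le CR$ outside the region (\ref{region}) has mass $o(R^{-2})$. Therefore
\begin{equation}\label{limit}
\lim_{R\to\infty}R^2\big\langle f(X/R)\,e^{k\cdot M}\big\rangle=\sum_{j=1}^{N-1}\frac{6m}{\kappa\,v^{5/2}}\,g_jg_{N-j}\int f(xP)\,\frac{d^4x}{r^6}
\end{equation}
for every continuous $U(N)$ invariant $f$ with compact support away from the origin. The measures are positive, and (\ref{minor}) makes them tight at infinity. So (\ref{limit}) extends to bounded invariant $f$ which vanish near the origin and are continuous almost everywhere for the limiting measure.

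At $X=xP$ the largest eigenvalue of $\Tr X_\mu X_\nu$ is $vr^2$, and $\int_{vr^2>1}r^{-6}d^4x=\pi^2v$. The probability that this eigenvalue exceeds $R^2$ is therefore asymptotic to $N^{3/2}c_N/R^2$. After rescaling this is (\ref{tail}), and the conditional law is also read off from (\ref{limit}). The second eigenvalue of $\Tr X_\mu X_\nu$ is at most $\Delta(X)^2$, because $xP$ has rank one as a linear map on $\mathbb R^4$. Summing (\ref{minor}) over dyadic $\delta\le2R$ gives $\langle\Delta^2\rangle<\infty$. \hfill$\Box$

\medskip\noindent{\it Proof of Theorem \ref{T2}.}
The case $k=0$ follows from symmetry. Otherwise take the source along the first axis, and call its component $k$. In (\ref{pull}) we then have $2\epsilon=-ik/\sqrt2$. Let $W$ be the holomorphic vector field which shifts $\xi$ by $\phi$. It preserves the volume form, so
\[
d\,\iota_W\omega=(2\epsilon\Tr\phi^2-\Tr\phi\xi)\,\omega .
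\]
Under $\gamma_{0,1}$ it corresponds to the variation $(\delta\phi^\dagger,\delta Z^\dagger)^T=(i\cD)^{-1}(\phi,0)^T$ at fixed $\phi,Z$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$, and put $\chi_R=\chi(|X|^2/R^2)$. Integrating $d(\chi_R\,\gamma_{0,1}^*\iota_W\omega)$ and using (\ref{SE}), we get the exact identity
\begin{equation}\label{ward}
\frac i{\sqrt2}\Big\langle\chi_R\,\big(k\Tr\phi^2+M_1+iM_2\big)\,e^{kM_1}\Big\rangle
=\frac1{z_NR^2}\int\chi'(|X|^2/R^2)\;{\cal K}\;e^{-S+kM_1}\,dX .
\end{equation}
Here ${\cal K}=-2i\,(\phi,Z)\,\adj\cD\,(\phi,0)^T$, where $\adj$ is the adjugate and the pairing is the bilinear trace form.

We now evaluate the right side as $R\to\infty$. Since $|{\cal K}|\le CR^2\mathfrak m_1$, eq.~(\ref{minor}) shows that the complement of the region (\ref{region}) contributes $O(R^{-1/3})$. Inside the region we write ${\cal K}$ as a bordered determinant and eliminate the off-diagonal block as before. The border is $O(R)$, and the elimination changes the border and the corner by $O(\ell^2R^{-3})$. The expansion in minors of $\cD(Y)$ gives
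\begin{equation}
{\cal K}=\Big(\frac{r^2}2\Big)^{2m}\Big[({\cal K}_0+R^{-1}\cE)\det\cD(Y)+R^{-1}{\cal R}\Big],
\end{equation}
where
\[
{\cal K}_0=-iv\,(x_1+ix_2)\,(\underline x\,\adj q)_{11}
=\frac{i\sqrt2\,(x_1+ix_2)}{r^2}\,\big(\underline x\,\underline M^{\times\dagger}\big)_{11}=O(\ell^2/R).
\]
Also $\chi'(|X|^2/R^2)=\chi'(vr^2/R^2)+\cE$. By (\ref{err}) all the error terms contribute $O(\ell^C/R)$ to (\ref{ward}). The term with ${\cal K}_0$ alone would be of order $R$, but it vanishes exactly, being odd under conjugation of $B$. Only the product of ${\cal K}_0$ with the term $kM_1^\times$ in (\ref{weight}) survives. By (\ref{cov}),
\[
\overline{{\cal K}_0\,kM^\times_1}=-\frac{2\sqrt2\,mk}{r^4}\,x_2(x_1+ix_2),
\]
and the angular average of this is $-imk/(\sqrt2\,r^2)$. Since $R^{-2}\int\chi'(vr^2/R^2)\,r^{-2}d^4x=-\pi^2/v$, eq.~(\ref{eff}) shows that the right side of (\ref{ward}) tends to $ik\,\Phi/\sqrt2$, with
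\begin{equation}
\Phi=\frac{N^{3/2}}{4\sqrt{2\pi}}\sum_{j=1}^{N-1}\frac{g_j\,g_{N-j}}{\sqrt{j(N-j)}} .
\end{equation}
On the left side $\langle M_2e^{kM_1}\rangle=0$ by symmetry. We have found
\begin{equation}\label{ward2}
k\lim_{R\to\infty}\big\langle\chi_R\Tr\phi^2\,e^{kM_1}\big\rangle=k\,\Phi-\frac{dg_N}{dk}.
\end{equation}

The same sum $\Phi$ appears in the random walk. Let $u=k^2/4$, and let $A=\sum_jh_j=\sum_i(\frac{N+1}2-i)\eta_i$ for the unconditioned walk. By Theorem \ref{T1}, $g_N/N=\E[{\bf 1}_{h>0}\,e^{uA}]$. We have
\[
{\rm Var}\,A=\frac{N(N^2-1)}{12},\qquad{\rm Cov}(A,h_j)=\frac m2,\qquad{\rm Var}\,h_j=v .
\]
Given $h_j=0$, the walk splits into independent walks of the same kind, of lengths $j$ and $N-j$. Gaussian integration by parts on the cone $h>0$ therefore gives
\[
\frac1N\frac{dg_N}{du}=u\,\frac{N(N^2-1)}{12}\,\frac{g_N}N+\sum_{j=1}^{N-1}\frac m2\,\frac1{\sqrt{2\pi v}}\,\frac{g_j}j\,\frac{g_{N-j}}{N-j}\,,
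\]
that is
\begin{equation}\label{rec}
\frac{dg_N}{dk}=\frac{N(N^2-1)}{96}\,k^3g_N+k\,\Phi .
\end{equation}
The terms $k\Phi$ in (\ref{ward2}) and (\ref{rec}) cancel. Taking the real part, we obtain
\begin{equation}\label{final}
\lim_{R\to\infty}\frac{\big\langle\chi_R\,\Tr(X_1^2-X_2^2)\,e^{kM_1}\big\rangle}{g_N}=-\frac{N(N^2-1)}{48}\,k^2 .
\end{equation}

To pass to a sharp cutoff, apply (\ref{limit}) to $f=({\bf 1}_{|X|\le1}-\chi(|X|^2))\Tr(X_1^2-X_2^2)$. The limit is zero, because $x_1^2-x_2^2$ has zero angular average. By the residual $SO(3)$ symmetry, the truncated mean of the traceless part of $T$ is a multiple of $k_\mu k_\nu-k^2\delta_{\mu\nu}/4$, and (\ref{final}) fixes the multiple. Rescaling gives (\ref{resp}). Finally $e^{-\tr T/\tau}=\int_0^\infty e^{-y}\,{\bf 1}_{\tr T\le y\tau}\,dy$, so the Gaussian cutoff gives the same limit by dominated convergence. \hfill$\Box$

\section{Discussion and conclusions}\label{concl}

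We have solved the $D=4$ Super Yang-Mills integral in the presence of a cubic source. We now return to the normalization (\ref{Z}) and consider what this says about the question raised in \cite{VW}.

At fixed real $k$ the source is a very weak perturbation. By Theorem \ref{T1} it changes $\log\cZ_N$ by a bounded amount, whereas the action is of order $N^2$, and the density of the perturbed measure with respect to the original one has every moment bounded uniformly in $N$. Nevertheless the mean square extent along $k$ falls below the transverse ones by an amount which tends to $k^2/48$. So, judged by the response of $\langle T\rangle$ to a vanishing source, $SO(4)$ breaks to $SO(3)$ although the weight is non-negative.

The coupling $\alpha$ of \cite{AANN} is related to ours by $|k|=2N\alpha$. The anisotropy (\ref{resp}) equals, for every $\alpha$, that of the classical fuzzy sphere of radius $\frac12\alpha\sqrt{N^2-1}$. The scale $\alpha\sim1/N$ seen in those simulations is the one on which (\ref{main}) has a non-trivial limit. This limit is entire in $k$ and positive for real $k$, so on that scale the free energy shows a smooth crossover.

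Two of the results concern the undeformed model. First, eq.~(\ref{cum}) rules out the usual genus expansion, and it involves only absolutely convergent averages. An unusual scaling of multi-point functions had been noticed numerically in \cite{Amb1}. Second, Theorem \ref{T3} confirms the exponent of \cite{KS} and the one-dimensional shape found in \cite{Bur1,Bur2}. It gives $\langle t_1{\bf 1}_{t_1\le\tau}\rangle_0\sim c_N\log\tau$, and so disproves the suggestion of \cite{Amb2} that the coefficient of this divergence tends to zero. At large $N$ the fraction $j/N$ follows the arcsine law. The tail is thus due to space-time splitting into two macroscopic parts, and the escape of a single eigenvalue contributes only $O(N^{-1/2})$ to $c_N$.

The order of limits should be kept in mind. In Theorems \ref{T2} and \ref{T3} the limit $\tau\to\infty$ is taken at fixed $N$, and our error bounds are not uniform in $N$. We have not proved that $T/\tr T$ is anisotropic with a probability bounded away from zero, nor that bounded observables such as the Polyakov lines of \cite{Amb2} detect the breaking. Our source is also cubic, and the response to the quadratic source of \cite{VW} is not computed here. A lower bound in (\ref{limit}), at some fixed large $\tau$ and uniform in $N$, would settle the question for $T/\tr T$.

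\appendix
\section{Appendix}

Here we justify the coordinates (\ref{block}) and the measure (\ref{jac}). We absorb $U$ into $P$, so that $P$ ranges over a Grassmannian, of volume $V_N/(V_jV_{N-j})$.

Suppose that $|X|$ is comparable to $R$ and that $X=x^0P^0+O(\Delta)$, with $\Delta\le cR^{2/3}$. Let $P$ maximize $\sum_\mu(\Tr PX_\mu)^2$ among the conjugates of $P^0$, and put $x=\Tr(PX)/v$. Stationarity gives $[P,x\cdot X]=0$, which is the condition $x\cdot B=0$. We have $x=x^0\Tr(PP^0)/v+O(\Delta)$, and $|x|\ge|x^0|-O(\Delta)$ by maximality. Hence, after changing the signs of $x^0$ and $P^0$ if necessary, $P$ is close to $P^0$ and $x=x^0+O(\Delta)$. It follows that $x\cdot X/r^2=P^0+O(\Delta/R)$. The projector $P+j/N$ commutes with the upper spectral projector of this matrix and is close to it, so the two are equal. Therefore $P=P^0+O(\Delta/R)$ and $|Y|+|B|=O(\Delta)$. The off-diagonal parts of the commutators contribute $\frac12|\hat B|^2(1+O(R^{-1/3}))$ to $S$. So $S\le c\ell^2$ implies first $|\hat B|\le\ell$, and then $S(Y)\le\ell^2$.

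Next, let $(x,P)$ and $(x',P')$ be two representations of the same $X$ in the region (\ref{region}). Then $xP=x'P'+O(R^{2/3})$. After possibly making the exchange $(j',x',P')\to(N-j',-x',-P')$, we have $j=j'$ and $\zeta\equiv|P-P'|=O(R^{-1/3})$. Since $\Tr(P-P')P'=-\zeta^2/2$,
\[
v(x-x')=\Tr(P-P')X=O(R\zeta^2+R^{2/3}\zeta)=O(R^{2/3}\zeta).
\]
Thus $x\cdot X/r^2$ and $x'\cdot X/r'^2$ differ by $O(R^{-1/3}\zeta)$, and so do their upper spectral projectors. This gives $\zeta\le CR^{-1/3}\zeta$, and hence $\zeta=0$. The representation is therefore unique up to the exchange, which accounts for the factor $1/2$ in (\ref{jac}).

Finally, vary $U$ by $e^{iH}$, with $H$ Hermitian and off-diagonal. The constraint gives $x\cdot\delta B=-\delta x\cdot B$. The variation $\delta Y$ and the transverse part of $\delta B$ enter triangularly, with unit Jacobian. The remaining components of $\delta X$ are the coefficient of $P$ and the off-diagonal part along $x$:
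\[
\delta x_\mu+\frac iv\Tr P[H,B_\mu],\qquad\qquad i\Big[H,\;rP+\frac{x\cdot Y}r\Big]-\frac{\delta x\cdot B}r .
\]
Eliminating $\delta x$ changes the operator acting on the $2m$ components of $H$ by $O(|B|^2/r)$, so the determinant is $r^{2m}(1+\cE)$. The norm of $P$ contributes $v^2$, and $dB=r^{-6m}d\hat B$. This proves (\ref{jac}).

\end{document}
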